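\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers,square]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\FWER}{\mathrm{FWER}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\bf\LARGE Familywise Error Rate Control\\[4pt] with the Benefit of Hindsight}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An analyst who runs $K$ multiple testing procedures and reports the one with the most rejections can multiply the familywise error rate (FWER) by $K$. We propose a randomized test, called the hindsight test, that obtains nearly as many rejections at a logarithmic price. It takes as black boxes any $K\ge3$ procedures that are monotone in the $p$-values and control FWER at level $\beta$. On every dataset, it falls short of the best of them by at most $\log K+\log\log K$ rejections. If the null $p$-values are independent of each other and of the non-nulls, its FWER is at most $(e+o(1))\beta\log K$ as $K\to\infty$ and $\beta\to0$. We prove that for small $\beta$ this is optimal in the worst case, including the constant $e$. For Bonferroni-based procedures, such as weighted Holm, fallback and graphical tests, the factor $e\log K$ drops to $(1+6\varepsilon)/(1-\beta)$ for any $0<\varepsilon\le1/10$, if we count only rejections with $p$-values at most $\varepsilon^2\beta/\log(K/\varepsilon)$ and give up $\varepsilon^{-1}\log(K/\varepsilon)$ of them. In contrast, the worst-case factor remains $K$ for tests that must report a subset of one procedure's rejections, and under arbitrary dependence.
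\end{abstract}

\section{Introduction}\label{sec:intro}

Large scientific studies test many hypotheses together. Given null hypotheses $H_1,\dots,H_n$ with $p$-values $P=(P_1,\dots,P_n)$, a multiple testing procedure returns a set $\cR\subseteq[n]:=\{1,\dots,n\}$ of rejections. Write $\cH_0$ for the set of true nulls and $V=|\cR\cap\cH_0|$ for the number of false rejections. We study control of the \emph{familywise error rate},
\[
\FWER:=\PP(V\ge1),
\]
under the following assumption, which places no restriction on the joint law of the non-null $p$-values.

\begin{assumption}\label{as:ind}
The null $p$-values are independent of each other and of the vector of non-null $p$-values, and $\PP(P_i\le t)\le t$ for all $i\in\cH_0$ and $t\in[0,1]$.
\end{assumption}

Many procedures control FWER, and most require further choices: an ordering, a weight vector, a graph, a hierarchy or a combination function. Which choice makes the most discoveries is known only after the data arrive. It is therefore tempting to try several and keep the best, which invalidates the error guarantee. This problem motivated the i-FWER test of Duan, Ramdas and Wasserman~\cite{duan}. Their test withholds part of every $p$-value and stays valid however the analyst uses the rest. It does not guarantee that the analyst does as well as the procedure she would have picked with hindsight.

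We ask what such a guarantee costs. With $K$ candidate procedures $R_1,\dots,R_K$, one can run each at level $\alpha/K$ and apply a union bound. This becomes useless for a rich family of candidates, yet it may seem unavoidable. Consider $K$ disjoint lists of hypotheses, each with many strong signals and one null at an unknown early position. Candidate $k$ tests list $k$ in order at level $\beta$ and stops at its first failure. If any of the $K$ nulls has a $p$-value below $\beta$, then the best-looking candidate is one that has made a mistake.

We show that $K$ can nevertheless be replaced by $e\log K$. For any $K\ge3$ monotone candidates of level $\beta$, our \emph{hindsight test} satisfies
\begin{equation}\label{eq:headline}
|\cR|\ \ge\ \max_{k}|R_k(P)|-\log K-\log\log K
\qquad\text{and}\qquad
\FWER\ \le\ (e+o(1))\,\beta\log K .
\end{equation}
The first inequality holds on every dataset. The second holds under Assumption~\ref{as:ind} as $K\to\infty$ and $\beta\to0$, and comes from a finite-sample bound that does not depend on $n$. For small $\beta$, no test with the first property has a smaller worst-case constant. All logarithms are natural.

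The idea is to give the losing candidates a chance to catch up. In the example, a list that is blocked by one null becomes as good as the winner once that null is set aside. The test has three steps.
\begin{enumerate}
\item \textbf{Masking.} For each candidate, a random set of $p$-values is masked by replacing them with zeros. The masking rate is proportional to a truncated geometric variable $J_k$.
\item \textbf{Unmasking one at a time.} The candidate decides on each hypothesis with that hypothesis's own $p$-value restored. By monotonicity, it rejects at least what it rejected originally.
\item \textbf{Selection.} We add $J_k$ to the size of the enlarged rejection set, and report the enlarged set with the highest total.
\end{enumerate}

Section~\ref{sec:test} describes the test and its guarantee. Section~\ref{sec:bonf} shows that for Bonferroni-based candidates with a cap on the rejected $p$-values, the level needs almost no adjustment. Section~\ref{sec:lower} gives the lower bounds. Proofs are in the appendices.

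\section{A hindsight test with FWER control}\label{sec:test}

A \emph{candidate} is a measurable map $R$ from $[0,1]^n$ to subsets of $[n]$. It is \emph{monotone} if $R(p)\supseteq R(p')$ whenever $p\le p'$ in every coordinate. It has \emph{level} $\beta$ if, for every $W\subseteq[n]$, it rejects some member of $W$ with probability at most $\beta$ when the $p$-values in $W$ are independent uniforms and the others are zero. Every candidate with strong FWER control at level $\beta$ under independence has level $\beta$ in this sense. Monotone examples include the procedures of Holm, Hochberg and Hommel~\cite{holm,hochberg,hommel}, and every closed testing procedure~\cite{marcus} whose local tests are monotone.

For $A\subseteq[n]$, let $P^A$ be the vector $P$ with the coordinates in $A$ set to zero. The \emph{enlarged rejection set} of candidate $k$ is
\begin{equation}\label{eq:C}
C_k(A):=\bigl\{i\in[n]:\ i\in R_k\bigl(P^{A\setminus\{i\}}\bigr)\bigr\}.
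\end{equation}
Note that $C_k(\emptyset)=R_k(P)$. For a monotone candidate, $C_k(A)$ grows with $A$ and shrinks as $P$ increases.

Algorithm~\ref{alg:main} allows a finite or countable list of candidates. Each has an integer $m_k\ge1$, where $m_k-1$ is the number of rejections we are willing to lose relative to that candidate.

\begin{algorithm}[h]
\caption{The hindsight test}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $p$-values $P$, candidates $R_k$ with integers $m_k\ge1$, parameters $\lambda>1$ and $\delta\in(0,1]$;
\FOR{each candidate $k$, using fresh randomness independent of $P$}
\STATE 1.~Draw $J_k\in\{0,\dots,m_k-1\}$ with $\PP(J_k\ge j)=\lambda^{-j}$ for $0\le j\le m_k-1$;
\STATE 2.~Given $J_k$, put each $i\in[n]$ in $A_k$ independently with probability $\delta J_k/m_k$;
\STATE 3.~Compute the score $S_k=|C_k(A_k)|+J_k-(m_k-1)$;
\ENDFOR
\STATE Let $\hat k$ be the smallest index that maximizes $S_k$, and reject $\cR=C_{\hat k}(A_{\hat k})$.
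\end{algorithmic}
\end{algorithm}

The scores are integers no larger than $n$, so $\hat k$ exists. For monotone candidates we have $|\cR|\ge S_{\hat k}\ge S_k\ge|R_k(P)|-(m_k-1)$ for every $k$. Hence, for all $p$-values and all outcomes of the randomization,
\begin{equation}\label{eq:power}
|\cR|\ \ge\ \max_k\bigl\{|R_k(P)|-(m_k-1)\bigr\}.
\end{equation}
Our main result is the error bound, proved in Appendix~\ref{apd:main}.

\begin{theorem}\label{thm:main}
Let each $R_k$ be monotone with level $\beta_k$, where $e\lambda\beta_k<1$. Under Assumption~\ref{as:ind}, the hindsight test with $\delta=1$ satisfies~\eqref{eq:power} and
\begin{equation}\label{eq:main}
\FWER\ \le\ \E V\ \le\ \Bigl(1+\sum_k\lambda^{-m_k}\Bigr)\,\sup_k\frac{\lambda m_k\beta_k}{(1-e\lambda\beta_k)^3}.
\end{equation}
\end{theorem}

To see where the bound comes from, split the hypotheses at random into $m$ folds, of which the first $J$ are masked. Up to a factor $m$, it suffices to count false rejections in the next fold. Suppose a candidate wins with one such rejection. It would also have won with $J$ larger by one, since that fold would then be masked and the extra point would replace the false rejection. This second way of winning gets no help from small null $p$-values in the fold, so the candidate's own guarantee $\beta$ applies to them. Raising $J$ by one costs a factor $\lambda$ in probability, and the product is $\lambda m\beta$.

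\begin{remark}\label{rmk:param}
For $K\ge3$ candidates of level $\beta<e^{-2}$, take $\lambda=e$ and $m_k=m=\lceil\log K+\log\log K\rceil$. Then
\[
\FWER\ \le\ \Bigl(1+\frac1{\log K}\Bigr)\frac{e\,m\,\beta}{(1-e^2\beta)^3},
\]
which gives~\eqref{eq:headline}. With $K=10^3$, $10^6$ and $10^9$, the leading factor $em(1+Ke^{-m})$ in~\eqref{eq:main} is below $28$, $49$ and $68$, and at most $8$, $16$ and $23$ rejections are lost.
\end{remark}

\begin{remark}\label{rmk:code}
Suppose the candidates are named by a prefix-free binary code, and let $m_k$ be the length of the $k$th name, so that $\sum_k2^{-m_k}\le1$. Take $\lambda=2$ and $\beta_k=\alpha/(7m_k)$ with $\alpha\le0.2$. The right side of~\eqref{eq:main} is then at most $(4\alpha/7)(1-2e\alpha/7)^{-3}\le\alpha$. Thus one level-$\alpha$ test competes with a whole countable list. A candidate with an $m$-bit name has its level divided by $7m$, where the union bound would divide it by $2^m$.
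\end{remark}

\begin{remark}\label{rmk:dep}
Limited dependence can be accommodated. Suppose $[n]$ is partitioned into $\chi$ known groups, and Assumption~\ref{as:ind} holds within each group, with arbitrary dependence between groups. A proper coloring of a dependency graph gives such a partition. On each group $G$, run the test with the candidates $R_k(P^{G^c})\cap G$. They are monotone, have level $\beta_k$, and contain $R_k(P)\cap G$. The union of the outputs satisfies~\eqref{eq:power} with loss $\chi(m_k-1)$, and~\eqref{eq:main} with an extra factor $\chi$.
\end{remark}

\paragraph{Related work.}
Masking methods~\cite{lei,duan} and knockoff-based FWER control~\cite{janson} let the data guide the choice of an ordering. Sample splitting~\cite{rubin} and cross-weighting~\cite{ihw} do the same for weights. The power lost by withholding information is studied in~\cite{chakraborty}. Post hoc bounds~\cite{gs11,bnr} let the analyst choose the reported set, but the underlying procedure is fixed in advance. We are not aware of an earlier FWER guarantee that competes with the best of $K$ general monotone procedures on every dataset at a price below order $K$.

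The closest approach is stable selection~\cite{zrnic,hegazy}, which draws on the exponential mechanism and the noisy maximum from differential privacy~\cite{mcsherry,dwork}. It reports the output of one candidate and inflates the level by a stability factor, which equals $K$ if the best candidate is always chosen~\cite{hegazy}. Our selection step is a noisy maximum too. However, noise alone cannot give~\eqref{eq:headline} (Proposition~\ref{prop:K}), because a single $p$-value can change a rejection count by $n$. Stabilizing a monotone statistic by removing some of its inputs has a precedent in private data analysis~\cite{fang}. Replacing a $p$-value by zero is a familiar device in proofs about the false discovery rate, and our use of random subsets is in the spirit of Clarkson and Shor~\cite{clarkson} and Chazelle and Friedman~\cite{chazelle}.

\paragraph{The hindsight test in practice.}
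The test calls candidate $k$ at most $|A_k|+1$ times and needs no knowledge of how it works. The analyst may also replace the maximum by another rule based on the scores. The error bounds in this paper hold for every rule that selects at most one candidate and has the following property:
\begin{equation}\label{eq:rule}
\text{if $k$ is selected, it remains selected when $S_k$ increases or other scores decrease.}
\end{equation}
For example, she may go through the list and stop at the first score that reaches her target.

The list can itself depend on any information given which Assumption~\ref{as:ind} holds. For instance, with uniform nulls she may design candidates after inspecting the masked $p$-values of~\cite{duan} with threshold $p_*$. The test is then applied to the $p$-values that equal $p_*$ if $P_i<p_*$ and $1$ otherwise.

\section{An instantiation for Bonferroni-based procedures}\label{sec:bonf}

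Many procedures in applied use distribute an error budget and recycle it after each rejection. Let $w_i(W)\ge0$, for $i\in W\subseteq[n]$, be constants such that
\begin{equation}\label{eq:weights}
\sum_{i\in W}w_i(W)\le\beta,
\qquad
w_i(W)\ge w_i(W')\quad\text{whenever } i\in W\subseteq W'.
\end{equation}
Start from $W=[n]$, and repeatedly remove and reject any $i\in W$ with $P_i\le w_i(W)$. We call this a \emph{Bonferroni-based candidate with budget $\beta$}. The class contains the weighted Holm, fixed-sequence, fallback and graphical procedures~\cite{holm,wiens,hbm,bretz,gs10}. Its version \emph{capped at $\tau$} runs in the same way, but reports only the rejections with $P_i\le\tau$. A cap at $\beta$ has no effect.

\begin{theorem}\label{thm:bonf}
Let $R_1,\dots,R_K$ be Bonferroni-based candidates with budget $\beta<1$, capped at $\tau\le\beta$. Run the hindsight test with $m_k=m$ and $\delta<1$, and set $\Lambda=\lambda(1+K\lambda^{-m})$. Under Assumption~\ref{as:ind},
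\[
\FWER\ \le\ \E V\ \le\ \frac1{1-\beta}\left\{\frac{\Lambda\beta}{1-\delta}+\frac{(\Lambda-1)m\tau}{\delta}\right\}.
\]
\end{theorem}

With $\lambda$ close to one, the logarithm of $K$ now multiplies the cap instead of the budget.

\begin{corollary}\label{cor:free}
Let $R_1,\dots,R_K$ be Bonferroni-based candidates with budget $\beta<1$, where $K\ge2$, and let $0<\varepsilon\le1/10$. Cap them at $\tau=\varepsilon^2\beta/\log(K/\varepsilon)$, and take $\lambda=e^\varepsilon$, $\delta=\varepsilon$ and $m=\lceil\varepsilon^{-1}\log(K/\varepsilon)\rceil$. Then on every dataset,
\[
|\cR|\ \ge\ \max_k\bigl|\{i\in R_k(P):P_i\le\tau\}\bigr|-\varepsilon^{-1}\log(K/\varepsilon),
\]
and under Assumption~\ref{as:ind}, $\FWER\le(1+6\varepsilon)\beta/(1-\beta)$.
\end{corollary}

Both proofs are in Appendix~\ref{apd:bonf}. The cap is mild in large studies, where the rejection thresholds are typically far below $\beta/\log K$ already.

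\paragraph{An example: choosing an ordering after seeing all the $p$-values.}
Fix an ordering and an integer $v$. Test the hypotheses in order at level $\beta/v$, and stop at the $v$th failure~\cite{kropf}. Apart from a \v{S}id\'ak refinement of the level, this is the i-FWER test with a prespecified ordering. It is Bonferroni-based, with $w_i(W)=\beta/v$ for the first $v$ members of $W$ and $w_i(W)=0$ otherwise.

Suppose hypothesis $i$ has a fixed covariate $x_i\in\mathbb R^d$. Consider all orderings by a linear score $\langle z,x_i\rangle$, $z\in\mathbb R^d$, with ties broken by index. Orderings of a planar grid by distance from an unknown cluster center are of this form with $d=3$. Each ordering is determined by a face of an arrangement of at most $N=\binom n2$ hyperplanes. There are at most $\sum_{j\le d}2^j\binom Nj\le n^{2d}$ such faces~\cite{edelsbrunner}, so all pairs of an ordering and a value $v\in[n]$ fit in a list of length $K=n^{2d+1}$.

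For fixed $\varepsilon$, Corollary~\ref{cor:free} therefore comes within $O(d\log n)$ rejections of an analyst who sees every $p$-value and then picks the best linear ordering and the best $v\ge\varepsilon^{-2}\log(K/\varepsilon)$. The level is inflated only by the factor $(1+6\varepsilon)/(1-\beta)$.

\section{The price of hindsight}\label{sec:lower}

Call a possibly randomized test \emph{$r$-competitive} if, for every value of $P$, it satisfies $|\cR|\ge\max_k|R_k(P)|-r$ with probability one. For integers $K\ge2$ and $r\ge0$ and for $\beta\in(0,1)$, define
\[
\alpha^*(K,r,\beta):=\sup_{n,\,R_1,\dots,R_K}\ \inf_{\text{$r$-competitive tests}}\ \sup\ \FWER,
\qquad
c(K,r):=\limsup_{\beta\downarrow0}\frac{\alpha^*(K,r,\beta)}{\beta}.
\]
The outer supremum is over monotone candidates of level $\beta$. The inner one is over all $\cH_0$ and all distributions that satisfy Assumption~\ref{as:ind}. Thus $c(K,r)$ is the factor by which a small level must be inflated, even if the test is tailored to the list. Define $\alpha^*_{\rm B}\le\alpha^*$ and $c_{\rm B}\le c$ in the same way for Bonferroni-based candidates with budget $\beta$.

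\begin{theorem}\label{thm:lower}
Let $b=\log(K/\log K)$. For every $r\ge0$ and every integer $s>r$,
\begin{align}
\alpha^*(K,r,\beta)&\ge(1-1/K)\bigl(1-\exp\{-e\beta b\}\bigr),\label{eq:lb1}\\
\alpha^*_{\rm B}(K,r,\beta)&\ge(1-1/K)\bigl(1-\exp\{-\beta b\}\bigr),\label{eq:lb2}\\
\alpha^*_{\rm B}(K,r,\beta)&\ge(1-1/e)\bigl(1-\exp\{-\beta(s-r)(K^{1/s}-1)\}\bigr).\label{eq:lb3}
\end{align}
\end{theorem}

Combining these with the upper bounds identifies the price.

\begin{corollary}\label{cor:price}
The following hold, with limits taken as $K\to\infty$.
\begin{enumerate}
\item[(a)] $c(K,r)=(e+o(1))\log K$, uniformly over $r\ge\log K+\log\log K$.
\item[(b)] $c_{\rm B}(K,r)=(1+o(1))\log K$, uniformly over $r\ge2(\log K)^{3/2}$.
\item[(c)] $(1-1/e)(K^{1/(r+1)}-1)\le c(K,r)\le2(r+1)K^{1/(r+1)}$ for all $K$ and $r$.
\item[(d)] If $c(K,r_K)=O(\log K)$, then $r_K=\Omega(\log K)$.
\end{enumerate}
\end{corollary}

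By (c), matching the best candidate exactly costs a factor of order $K$, while giving up one rejection reduces it to order $\sqrt K$. By (a) and (d), neither logarithm in~\eqref{eq:headline} can be improved in order. Applying~\eqref{eq:lb2} with budget $\tau$ shows that the cap in Corollary~\ref{cor:free} must shrink like $1/\log K$.

The hindsight test has two unusual features: it is not a monotone candidate itself, and it may reject hypotheses that the selected candidate did not reject. The next result shows that both features are necessary, and that neither independence nor monotonicity of the candidates can simply be dropped.

\begin{proposition}\label{prop:K}
For all $K$, $r$ and $\beta$, each one of the following changes to the definition makes $\alpha^*(K,r,\beta)$ at least $1-(1-\beta)^K$, and hence $c(K,r)\ge K$:
\begin{enumerate}
\item[(a)] the test must report a subset of $R_k(P)$ for some data-dependent $k$;
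\item[(b)] the test must be nonrandomized and monotone;
\item[(c)] the null $p$-values may be arbitrarily dependent;
\item[(d)] the candidates need not be monotone.
\end{enumerate}
\end{proposition}

The results of this section are proved in Appendix~\ref{apd:lower}.

\section{Discussion}

Under independence, nearly the full benefit of trying $K$ monotone procedures is available for a factor $(e+o(1))\log K$ in the level, and this is optimal for small levels. For capped Bonferroni-based procedures the factor is close to one. The power guarantee holds dataset by dataset, so it needs no model for the non-nulls.

There are several limitations. The guarantee concerns the number of rejections, and the reported set may differ from that of the best candidate. The test is randomized, so its seed must be fixed in advance. For a handful of candidates the union bound is better than Theorem~\ref{thm:main}, and for very long lists the running time, which is linear in $K$, becomes the obstacle. The bounds in Corollary~\ref{cor:price} do not determine the exact order of the price when $1\ll r\ll\log K$. Finally, an analyst who reorders hypotheses as they are unmasked need not define a monotone procedure. We do not know whether one can compete with $K$ such analysts at a logarithmic price.

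\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{apd:main}

We first bound the chance of several false rejections within one fold. We then compare selection probabilities at different values of $J_k$, and combine the two bounds. We use Harris's inequality~\cite{harris}: if $X$ has independent real coordinates, $f$ is bounded and nonincreasing, and $g$ is bounded and nondecreasing, then $\E[f(X)g(X)]\le\E f(X)\,\E g(X)$.

\subsection{False rejections within a set of nulls}

Fix a monotone candidate $R$ of level $\beta<1/e$. For $W\subseteq\cH_0$, let
\[
D(W):=R(P^{W^c})\cap W .
\]
This set depends only on $P_W=(P_i)_{i\in W}$ and shrinks as $P_W$ increases. Moreover,
\begin{equation}\label{eq:D}
D(W)\cap W'\subseteq D(W')\quad\text{for }W'\subseteq W,
\qquad\text{and}\qquad
\PP(D(W)\ne\emptyset)\le\beta .
\end{equation}
The first statement is monotonicity. The second follows from the definition of level and monotonicity, because $P_W$ can be coupled to lie above a vector of independent uniforms.

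\begin{lemma}\label{lm:color}
For every $W\subseteq\cH_0$ and every integer $v\ge1$,
\[
\sum_{i\in W}\PP\bigl(i\in D(W),\ |D(W\setminus\{i\})|\ge v-1\bigr)\ \le\ b_v:=\frac{\beta}{1-e\beta}\,v\,(e\beta)^{v-1}.
\]
\end{lemma}

\begin{proof}
Give the elements of $W$ independent uniform colors in $[v]$, and let $W_1,\dots,W_v$ be the color classes. Given the colors, the sets $D(W_1),\dots,D(W_v)$ are independent.

Suppose $|D(W)|\ge v$, and fix $v$ of its elements. They receive distinct colors with probability $v!/v^v$, in which case every $D(W_l)$ is nonempty by~\eqref{eq:D}. Since $v^v/v!\le e^{v-1}$, we get $\PP(|D(W)|\ge v)\le\beta(e\beta)^{v-1}$. Summing over $v$ shows that $\E|D(W)|\le\beta/(1-e\beta)$ for every $W\subseteq\cH_0$.

Now suppose $i\in D(W)$ and $|D(W\setminus\{i\})|\ge v-1$, and fix $v-1$ elements of the latter set. With probability $(v-1)!/v^v$, the index $i$ receives color $1$ and these elements receive colors $2,\dots,v$ in some order. Then $i\in D(W_1)$. Also, $D(W_l)\ne\emptyset$ for $l\ge2$, because $W_l\subseteq W\setminus\{i\}$. Summing over $i$, the left side of the lemma is at most
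\[
\frac{v^v}{(v-1)!}\,\E\Bigl[|D(W_1)|\prod_{l=2}^v\one\{D(W_l)\ne\emptyset\}\Bigr]
\ \le\ v\,e^{v-1}\,\frac{\beta}{1-e\beta}\,\beta^{v-1}. \qedhere
\]
\end{proof}

\subsection{Selection probabilities}\label{apd:select}

This subsection applies to any $\delta\in(0,1]$, any monotone candidates and any selection rule satisfying~\eqref{eq:rule}. Fix a candidate $k$, and drop the subscript from $R_k,C_k,J_k,m_k$ and $\beta_k$. Let $u_1,\dots,u_n$ be uniform on $(0,1)$, independent of each other and of everything else, and put
\[
A(\gamma)=\{i:u_i\le\gamma\},\qquad \gamma_j=\delta j/m\quad(0\le j\le m).
\]
We may take the masked set of candidate $k$ to be $A(\gamma_J)$.

For an integer $x$, let $\phi(x)$ be the indicator that $k$ would be selected if its score were $x-(m-1)$, with the other scores at their actual values. The random function $\phi$ depends on $P$ and on the randomization of the other candidates. It does not depend on $J$ or $u_1,\dots,u_n$. Every other score is nonincreasing in $P$, so~\eqref{eq:rule} implies that
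\begin{equation}\label{eq:phi}
\text{$\phi(x)$ is nondecreasing in $x$, and for fixed $x$ it is nondecreasing in $P$.}
\end{equation}
For $0\le j\le m-1$, define
\[
a_j=\E\,\phi\bigl(|C(A(\gamma_j))|+j\bigr),
\qquad
f_j=\sum_{i\in\cH_0}\E\Bigl[\one\{i\in C(A(\gamma_j))\}\,\phi\bigl(|C(A(\gamma_j))|+j\bigr)\Bigr],
\]
and set $a_j=1$ for $j\ge m$. The sequence $(a_j)$ is nondecreasing, and
\begin{equation}\label{eq:pi}
\pi_k:=\PP(\hat k=k)=\E a_J,
\qquad
\E\bigl[V\one\{\hat k=k\}\bigr]=\E f_J .
\end{equation}

\begin{lemma}\label{lm:shift}
For every integer $v\ge1$, we have $\E a_{J+v}\le\lambda^v(\pi_k+\lambda^{-m})$.
\end{lemma}

\begin{proof}
Let $d_l=a_l-a_{l-1}\ge0$, with $a_{-1}=0$, so that $a_j=\sum_{l=0}^md_l\one\{j\ge l\}$. We have $\PP(J+v\ge l)\le\lambda^{v-l}$ for all $l$, and $\lambda^{-l}=\PP(J\ge l)$ for $0\le l\le m-1$. Therefore
\[
\E a_{J+v}\le\lambda^v\sum_{l=0}^{m-1}d_l\,\PP(J\ge l)+\lambda^{v-m}d_m\le\lambda^v\bigl(\E a_J+\lambda^{-m}\bigr). \qedhere
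\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Here $\delta=1$. Fix $k$ and $j\in\{0,\dots,m-1\}$, and write
\[
A=A(\gamma_j),\qquad A'=A(\gamma_{j+1}),\qquad U=(A'\setminus A)\cap\cH_0 .
\]

\emph{Step 1: move the false rejection to the next fold.} In the $i$th term of $f_j$, replacing $|C(A)|$ by $|C(A\cup\{i\})|$ can only increase the integrand. The new integrand does not depend on $u_i$, because the event $\{i\in C(A)\}$ involves only $A\setminus\{i\}$. A null index lies in $U$ with probability $1/m$, so
\begin{equation}\label{eq:step1}
f_j\le m\,\E\sum_{i\in U}\one\{i\in C(A)\}\,\phi\bigl(|C(A\cup\{i\})|+j\bigr).
\end{equation}

\emph{Step 2: separate $U$ from the rest of the score.} Let $N=|C(A')\setminus U|$. Since $U\subseteq A'$, definition~\eqref{eq:C} shows that $N$ does not depend on $P_U$. Take $i\in U$. We make three observations.
\begin{itemize}
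\item If $i\in C(A)$, then $i\in R(P^A)\subseteq R(P^{U^c})$, so $i\in D(U)$.
\item If $l\in U\setminus\{i\}$ belongs to $C(A\cup\{i\})$, then $l\in R(P^{A\cup\{i\}})\subseteq R(P^{U^c\cup\{i\}})$, so $l\in D(U\setminus\{i\})$.
\item If $l\notin U$ belongs to $C(A\cup\{i\})$, then $l\in C(A')\setminus U$.
\end{itemize}
The last two give $|C(A\cup\{i\})|\le N+1+|D(U\setminus\{i\})|$. Hence the sum in~\eqref{eq:step1} is at most
\[
\sum_{v\ge1}Z_v\,\phi(N+v+j),
\qquad\text{where}\quad
Z_v=\sum_{i\in U}\one\bigl\{i\in D(U),\ |D(U\setminus\{i\})|\ge v-1\bigr\}.
\]

\emph{Step 3: apply Harris's inequality.} Condition on $u_1,\dots,u_n$, on the randomization of the other candidates, and on $P_{U^c}$. This fixes $U$ and $N$. By Assumption~\ref{as:ind}, the coordinates of $P_U$ are still independent, with their original laws. The variable $Z_v$ is nonincreasing in $P_U$, and its conditional mean is at most $b_v$ by Lemma~\ref{lm:color}. By~\eqref{eq:phi}, $\phi(N+v+j)$ is nondecreasing in $P_U$. Therefore
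\[
\E\bigl[Z_v\,\phi(N+v+j)\bigr]\le b_v\,\E\,\phi(N+v+j)\le b_v\,a_{j+v}.
\]
The last inequality is trivial if $j+v\ge m$. Otherwise it follows from $N\le|C(A')|\le|C(A(\gamma_{j+v}))|$. We have shown that $f_j\le m\sum_{v\ge1}b_va_{j+v}$.

\emph{Step 4: average over $J$ and sum over $k$.} By~\eqref{eq:pi} and Lemma~\ref{lm:shift},
\[
\E\bigl[V\one\{\hat k=k\}\bigr]
\le m(\pi_k+\lambda^{-m})\sum_{v\ge1}\lambda^vb_v
=(\pi_k+\lambda^{-m})\,\frac{\lambda m\beta}{(1-e\beta)(1-e\lambda\beta)^2}.
\]
Since $1-e\beta\ge1-e\lambda\beta$ and $\sum_k\pi_k\le1$, summing over $k$ gives~\eqref{eq:main}.
\end{proof}

\section{Error control for Bonferroni-based procedures}\label{apd:bonf}

We first recall why these candidates are monotone. Let $p\le p'$, and let $W_p$ be the set that remains at the end of a run on $p$. Consider the first index $i\in W_p$ removed in a run on $p'$, and let $W'\supseteq W_p$ be the current set at that time. Then $p_i\le p_i'\le w_i(W')\le w_i(W_p)$, so the run on $p$ could not have ended at $W_p$. Hence there is no such index. Taking $p=p'$ shows that the order of removals is irrelevant. Capping preserves monotonicity. The level is $\beta$, because the first member $i$ of a set $W$ to be removed satisfies $P_i\le w_i(W)$.

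\begin{proof}[Proof of Theorem~\ref{thm:bonf}]
We use the notation of Appendix~\ref{apd:select}. Fix $k$ and $j\in\{0,\dots,m-1\}$, and define
\[
F(A)=\phi\bigl(|C(A)|+j+1\bigr),\qquad \psi(\gamma)=\E F(A(\gamma)).
\]
Then $F$ is nondecreasing in $A$, and $a_j\le\psi(\gamma)\le a_{j+1}$ for $\gamma\in[\gamma_j,\gamma_{j+1}]$. The function $\psi$ is a polynomial. Differentiating the product measure gives the Margulis--Russo formula~\cite{russo},
\begin{equation}\label{eq:russo}
\psi'(\gamma)=\sum_{i=1}^n\E\bigl[F(A(\gamma)\cup\{i\})-F(A(\gamma)\setminus\{i\})\bigr],
\end{equation}
in which every term is nonnegative.

Fix $\gamma\in[\gamma_j,\gamma_{j+1}]$ and write $A=A(\gamma)$. For $i\in\cH_0$, let
\[
B=\{l\in\cH_0\setminus A:P_l>\beta\},\qquad
t_i=\min\{\tau,w_i(B\cup\{i\})\},\qquad
N_i=|C(A\cup\{i\})\setminus\{i\}| .
\]
Neither $t_i$ nor $N_i$ depends on $u_i$ or $P_i$. When the candidate runs on $P^{A\setminus\{i\}}$, no member of $B$ is ever removed, because all weights are at most $\beta$. By~\eqref{eq:weights} and the cap, $i\in C(A)$ therefore implies $P_i\le t_i$. Since $A(\gamma_j)\subseteq A$, we obtain
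\[
f_j\le\sum_{i\in\cH_0}\E\bigl[\one\{P_i\le t_i\}\,\phi(N_i+1+j)\bigr].
\]

Condition on everything except $P_i$, and let $\phi_0$ be the value of $\phi(N_i+1+j)$ at $P_i=\beta$. By~\eqref{eq:phi} and $t_i\le\beta$, the conditional mean of the $i$th integrand is at most $t_i\phi_0$. Likewise, the conditional mean of $\one\{P_i>\beta\}\phi(N_i+1+j)$ is at least $(1-\beta)\phi_0$. Using $\phi(N_i+1+j)\le F(A\cup\{i\})$, and then $t_i\le\tau$ and~\eqref{eq:russo}, we get
\begin{align*}
(1-\beta)f_j
&\le\sum_{i\in\cH_0}\E\bigl[t_i\one\{P_i>\beta\}F(A\cup\{i\})\bigr]\\
&\le\sum_{i\in\cH_0}\E\bigl[t_i\one\{P_i>\beta\}F(A\setminus\{i\})\bigr]+\tau\psi'(\gamma).
\end{align*}
The $i$th integrand in the last sum does not depend on $u_i$. We may thus insert the factor $\one\{i\notin A\}/(1-\gamma)$, and the sum becomes
\[
\frac1{1-\gamma}\,\E\Bigl[F(A)\sum_{i\in B}t_i\Bigr]\le\frac{\beta\,\psi(\gamma)}{1-\gamma}\le\frac{\beta\,a_{j+1}}{1-\delta},
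\]
by the budget constraint in~\eqref{eq:weights}. Averaging over $\gamma\in[\gamma_j,\gamma_{j+1}]$, an interval of length $\delta/m$, yields
\[
(1-\beta)f_j\le\frac{\beta}{1-\delta}\,a_{j+1}+\frac{m\tau}{\delta}\,(a_{j+1}-a_j).
\]
By Lemma~\ref{lm:shift}, $\E a_{J+1}\le\lambda\pi_k+\lambda^{1-m}$ and $\E[a_{J+1}-a_J]\le(\lambda-1)\pi_k+\lambda^{1-m}$. The sums of these bounds over $k$ are at most $\Lambda$ and $\Lambda-1$ respectively. Together with~\eqref{eq:pi}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
The bound on $|\cR|$ is~\eqref{eq:power}. The choice of $m$ gives $\Lambda\le e^\varepsilon(1+\varepsilon)$. The functions $e^\varepsilon(1+\varepsilon)$ and $e^\varepsilon(1+\varepsilon)/(1-\varepsilon)$ are convex on $[0,1/10]$ and equal $1$ at zero. At $1/10$ they are below $1.22$ and $1.36$. Hence $\Lambda-1\le2.2\varepsilon$ and $\Lambda/(1-\delta)\le1+3.6\varepsilon$. Also $m\varepsilon\le\log(K/\varepsilon)+\varepsilon\le1.04\log(K/\varepsilon)$, so $(\Lambda-1)m\tau/\delta\le2.3\varepsilon\beta$. Now apply Theorem~\ref{thm:bonf}.
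\end{proof}

\section{Proofs of the lower bounds}\label{apd:lower}

Throughout, $n=Ks$ and the hypotheses form $K$ disjoint ordered blocks of size $s$. The $k$th \emph{fixed-sequence candidate} tests block $k$ in order at level $\beta$ until its first failure. It is Bonferroni-based with budget $\beta$. We will draw $\cH_0$ at random, and use that the worst-case FWER is at least its average over $\cH_0$.

\begin{lemma}\label{lm:bayes}
Let each hypothesis be null independently with probability $q\in(0,1]$. Given $\cH_0$, let the $p$-values be independent, uniform on $[0,1]$ for nulls and uniform on $[0,t]$ for non-nulls. Then the average FWER of any test is at least $\E[1-e^{-\theta|\cR|}]$, where $\theta=qt/(qt+1-q)$.
\end{lemma}

\begin{proof}
Given $P$ and the randomization of the test, the events $\{i\in\cH_0\}$ are independent. Each has probability $\theta$ if $P_i\le t$, and probability $1$ otherwise. So $\cR$ contains no null with conditional probability at most $(1-\theta)^{|\cR|}$.
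\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Inequality~\eqref{eq:lb1}.} Fix $g\in(0,1/4)$ and let $t=g\beta e^{1-g}$, so that $t<1-g$. Candidate $k$ rejects nothing if some $p$-value in block $k$ exceeds $1-g$. Otherwise we call the block open, and the candidate rejects its members with $P_i\le t$. This candidate is monotone. If the block contains $u\ge1$ independent uniform nulls, its FWER is at most
\[
u\,t\,(1-g)^{u-1}\le t\,e^{g}\,u\,e^{-gu}\le\frac{t\,e^g}{eg}=\beta ,
\]
so it has level $\beta$.

Apply Lemma~\ref{lm:bayes} with $q=b/(gs)$, and let $s\to\infty$ with $K,r,g$ fixed. The blocks are open independently, each with probability $(1-qg)^s\to e^{-b}$. So the probability that some block is open tends to $1-(1-e^{-b})^K\ge1-1/K$. On that event, an $r$-competitive test has $|\cR|\ge s-|\cH_0|-r$. Here $\E|\cH_0|=Kb/g$ stays bounded, and $\theta s\to bt/g=e^{1-g}\beta b$. It follows that
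\[
\alpha^*(K,r,\beta)\ge(1-1/K)\bigl(1-\exp\{-e^{1-g}\beta b\}\bigr).
\]
Letting $g\downarrow0$ proves~\eqref{eq:lb1}.

\emph{Inequalities~\eqref{eq:lb2} and~\eqref{eq:lb3}.} Use the fixed-sequence candidates with $s>r$. We claim that for every $\rho\in(0,1)$,
\begin{equation}\label{eq:rho}
\alpha^*_{\rm B}(K,r,\beta)\ge\bigl(1-e^{-K\rho^s}\bigr)\bigl(1-\exp\{-\beta(s-r)(1/\rho-1)\}\bigr).
\end{equation}
Let $E$ be the event that some block has all its $p$-values at most $\beta$. On $E$, an $r$-competitive test has $|\cR|\ge s-r\ge1$. If $\rho<\beta$, take all hypotheses null with independent uniform $p$-values. Then $\FWER\ge\PP(E)\ge1-e^{-K\rho^s}$, which implies~\eqref{eq:rho}. If $\rho\ge\beta$, apply Lemma~\ref{lm:bayes} with $t=\beta$ and $q=(1-\rho)/(1-\beta)$. Each $p$-value is then at most $\beta$ with probability $\rho$, so $\PP(E)\ge1-e^{-K\rho^s}$. Moreover $\theta=q\beta/\rho\ge\beta(1/\rho-1)$, and~\eqref{eq:rho} follows.

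Taking $\rho=K^{-1/s}$ gives~\eqref{eq:lb3}. Taking $\rho=e^{-b/s}$ and letting $s\to\infty$ gives~\eqref{eq:lb2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
In each case, divide the relevant bounds by $\beta$ and let $\beta\downarrow0$.

(a) Combine~\eqref{eq:lb1} with Remark~\ref{rmk:param}.

(b) The lower bound is~\eqref{eq:lb2}. For the upper bound, let $\varepsilon=(\log K)^{-1/2}$. Apply Theorem~\ref{thm:bonf} with $\tau=\beta$, $\lambda=e^\varepsilon$, $\delta=1-\varepsilon$ and $m=\lceil\varepsilon^{-1}\log(K/\varepsilon^2)\rceil$. Then $m-1\le2(\log K)^{3/2}$ and $\Lambda-1\le\varepsilon+O(\varepsilon^2)$. Consequently $\Lambda/(1-\delta)=O(\sqrt{\log K})$ and $(\Lambda-1)m/\delta\le(1+o(1))\log K$.

(c) Use~\eqref{eq:lb3} with $s=r+1$, and Theorem~\ref{thm:main} with $m_k=r+1$ and $\lambda=K^{1/(r+1)}$.

(d) The case $r=0$ is covered by (c). For $r\ge1$, take $s=2r$ in~\eqref{eq:lb3}. With $y=(\log K)/(2r)$, this gives $c(K,r)/\log K\ge(1-1/e)(e^y-1)/(2y)$. The right side is bounded only if $y$ is bounded.
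\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:K}]
In (a)--(c) we use the fixed-sequence candidates, with $s>2r$ even.

(a) Give each block exactly one null, placed uniformly at random in its first half, independently across blocks. Let the $p$-values be independent, uniform on $[0,1]$ for nulls and on $[0,\beta]$ for non-nulls. With probability $1-(1-\beta)^K$, some null $p$-value is at most $\beta$, and the corresponding candidate makes $s$ rejections. A candidate whose null exceeds $\beta$ makes fewer than $s/2<s-r$ rejections. So the test must report all but at most $r$ members of a block whose $p$-values are all at most $\beta$. Given the data, the null of such a block is still uniform over its first half. It is therefore reported with conditional probability at least $1-2r/s$. Let $s\to\infty$.

(b) Let $p^{(k)}$ equal $\beta$ on block $k$ and $1$ elsewhere. Since $s>r$, the test rejects some index $i_k$ at $p^{(k)}$, and hence at every $p\le p^{(k)}$. In what follows, non-null $p$-values are zero and nulls are independent uniforms. If some $i_k$ lies outside block $k$, take $\cH_0=\{i_k\}$. Then $P\le p^{(k)}$ always, and the FWER is $1$. Otherwise take $\cH_0=\{i_1,\dots,i_K\}$. Whenever $P_{i_k}\le\beta$ we have $P\le p^{(k)}$, so the FWER is at least $1-(1-\beta)^K$.

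(c) Let all hypotheses be null. Let the $p$-values in each block share one uniform value, independently across blocks. With probability $1-(1-\beta)^K$ some candidate makes $s>r$ rejections, and then the test must reject a null.

(d) Take $n>r$. Let candidate $k$ reject all hypotheses if $\sum_iP_i$ lies in $[(k-1)\beta,k\beta)$ modulo one, and none otherwise. If at least one $p$-value is uniform and independent of the rest, this sum is uniform modulo one. So each candidate has level $\beta$. When all $p$-values are independent uniform nulls, some candidate makes $n>r$ rejections with probability $\min\{1,K\beta\}\ge1-(1-\beta)^K$, and then the test must reject a null.
\end{proof}

\end{document}
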